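# Made Smooth, but How Stable? Sharp Stability Bounds for Shallow Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized training of an infinitely wide shallow network produces a parameter measure that depends continuously on the target, but the known stability constants blow up as the regularization is removed. We determine how fast they must blow up. Consider any rule, possibly nonlinear or discontinuous, that fits every network of unit norm in $d\ge2$ inputs to accuracy $\varepsilon$. For the worst input distribution, some perturbation of the target of size $\delta$ moves the parameter measure by at least a constant times
$$\min\Big\{1,\ \frac{\delta}{\varepsilon}\sqrt{d\log(1/\varepsilon)}\Big\}$$
in weighted total variation. This order is exact in $d$, $\varepsilon$ and $\delta$, logarithm included, for a class of activations containing ReLU and the sigmoid. It is attained by a convex functional with an entropic penalty and almost $C^3$ minimizers.

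Rules that are linear in the target, or stable in a weighted $L^2$ norm, have stability constant at least of order $\varepsilon^{-1-d/3}$ on the cube. This applies to the variational formulation of Benko, Bousquet, Chlebicka and Miasojedow, whose minimizer attains that order for ReLU.

## 1 Introduction

A training procedure should fit its target, and it should return similar parameters for similar targets. These two demands compete. For a shallow network of arbitrary width,
$$f_m(x)=\int_{\mathbb R^{d+1}}\sigma(\theta_0+\theta'\cdot x)\,dm(\theta),$$
the parameter is a signed measure $m$, and recovering it from $f_m$ is an ill-posed problem. Control of the total variation of $m$ gives approximation rates that do not deteriorate with the dimension [1, 2], and mean-field models often add an entropy penalty [18]. Benko, Bousquet, Chlebicka and Miasojedow [3] instead minimize, over densities $u$ on an open set $\Omega\subset\mathbb R^{d+1}$, the quadratic functional
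$$\mathscr F^{(f)}_{\alpha,\beta}(u)=\|f-f_u\|_{L^2}^2+\alpha\|u\|_{L^2_\omega}^2+\beta\|\nabla u\|_{L^2}^2 . \tag{1}$$
The minimizer $u_f^*$ solves a linear equation and is almost $C^3$. It also satisfies
$$\|u^*_f-u^*_g\|_{L^2_\omega}\le \frac C\alpha\,\|f-g\|_{L^2}, \tag{2}$$
which is the basis of their robustness guarantees [3, Proposition 4 and Corollary 7]. Since an accurate fit requires small $\alpha$, several questions arise. What is the best stability constant at a prescribed accuracy? Can another weight, or another quadratic penalty, improve it? How much is gained by giving up linearity?

Earlier work on the stability of parameters mostly concerns a fixed width. Best approximation by finite networks is not continuous [12], and the realization map is not inverse stable in the uniform norm [19], although a Hölder estimate holds in a Sobolev norm on restricted parameter sets [4]. Stable manifold widths [7] describe approximation with Lipschitz encoders and decoders, but there the decoder and the parameter norm may be chosen freely. For linear methods, the Kolmogorov widths of the ReLU variation ball have order $n^{-3/(2d)}$ [21], square-integrable densities on the sphere represent the space $H^{(d+3)/2}$ [16], and Gram matrices of fixed features are studied in [17]. Trade-offs between stability and accuracy are also known in statistical estimation [6] and combinatorial optimization [10]. To our knowledge, the optimal stability of the parameter measure at a given accuracy has not been determined.

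In this paper we determine it. We measure parameters in the norm $\int(1+|\theta|)\,d|m|$. The $L^2_\omega$ norm in (2) dominates this norm, so our lower bounds apply to every estimate of the type (2).

**A limit for all rules.** No $\varepsilon$-accurate rule has a worst-case Lipschitz constant of smaller order than $\varepsilon^{-1}\sqrt{d\log(1/\varepsilon)}$. The obstruction persists at finite noise levels. A perturbation smaller than the permitted error by the factor $\sqrt{d\log(1/\varepsilon)}$ already forces a change of order one in the parameters.

**Optimality of entropy.** Replacing the $L^2_\omega$ term in (1) by an entropy attains this limit. The factor $d\log(1/\varepsilon)$ enters the upper bound as the logarithm of a volume ratio. The lower bound shows that no other method removes any part of it.

**The cost of linearity.** For linear rules, and for all rules that are stable in a weighted $L^2$ norm, the exponent of $1/\varepsilon$ rises from $1$ to $1+d/3$.

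**Contributions.**

- We find the exact order of the best modulus of continuity in the worst case over input distributions, with constants depending only on the activation (Theorem 1). One explicit distribution in each dimension is extremal for all small $\varepsilon$ and all $\delta$.
- We give an optimal variational formulation that keeps the uniqueness and regularity proved in [3] (Theorem 2), together with an $O(1/N)$ finite-width rate (Corollary 3).
- We prove the lower bound $\varepsilon^{-1-d/3}$ for linear and for $L^2_\omega$-stable rules, and show that (1) attains it for ReLU (Theorem 4). For small $\beta$, the sharp constant in (2) then has order $\alpha^{-1/2}$.

**Limitations.** On the cube, our bounds for general rules differ by a factor $\sqrt{\log(1/\varepsilon)}$, and we do not know which is sharp. We do not treat weaker parameter distances, such as transport distances, and we make no claim about computational cost.

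**Summary.** The lower bounds are the main new results. Their proofs use three classical ideas: linearizing a nonlinear map by averaging, as in Lindenstrauss [15]; the Gaussian proof of the little Grothendieck inequality [20]; and the fact that sine waves shatter a geometric sequence [22]. The upper bound uses the familiar strong convexity of entropy in $L^1$ [5, 8], in the signed form introduced in [11]. The improvement of $C/\alpha$ to $1/(2\sqrt\alpha)$ is the standard Tikhonov estimate [9].

## 2 Stability of training rules

### 2.1 The exact trade-off between accuracy and stability

We assume that the activation $\sigma:\mathbb R\to\mathbb R$ is continuous and not affine, and that its distributional second derivative is a measure with
$$\int_{\mathbb R}(1+|t|)\,d|\sigma''|(t)<\infty . \tag{3}$$
A condition of this kind appears in [14]. It holds for ReLU, leaky ReLU, the logistic sigmoid, tanh, softplus and GELU. Unless stated otherwise, the positive constants $c,C,\varepsilon_0$ depend only on $\sigma$.

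A probability measure $P$ on a Euclidean space is *admissible* if
$$\int (v\cdot x)^2\,dP(x)\le|v|^2\qquad\text{for every } v .$$
This fixes the scale of the inputs. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$. Up to normalization, the setting of [3] is the case where $P$ is uniform on a bounded set $D\subset\mathbb R^d$.

Put $h_\theta(x)=\sigma(\theta_0+\theta'\cdot x)$ and $w(\theta)=1+|\theta|$. Let $\mathscr M_1$ be the Banach space of signed Borel measures on $\mathbb R^{d+1}$ with
$$\|m\|_{\mathscr M_1}=\int w\,d|m|<\infty .$$
We identify a density $u$ with the measure $u\,d\theta$. The weights in [3] are smooth functions $\omega\ge1$ with $c_\omega=\int_\Omega w^4/\omega<\infty$, so that
$$\|u\|_{\mathscr M_1}\le\sqrt{c_\omega}\,\|u\|_{L^2_\omega}.$$
Our targets form the closed, convex and symmetric set
$$\mathscr B=\text{the closure in }L^2(P)\text{ of }\{f_m:\|m\|_{\mathscr M_1}\le1\}.$$

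A *rule* is an arbitrary map $S:\mathscr B\to\mathscr M_1$. It is *$\varepsilon$-accurate* if $\|f-f_{Sf}\|\le\varepsilon$ for all $f\in\mathscr B$. Define
$$\operatorname{osc}(S,\delta)=\sup\{\|Sf-Sg\|_{\mathscr M_1}: f,g\in\mathscr B,\ \|f-g\|\le\delta\},$$
and let $\operatorname{osc}^*(P,\varepsilon,\delta)$ be the infimum of this quantity over all $\varepsilon$-accurate rules. A rule may depend on $P$, $\varepsilon$ and $\delta$, and the width and norm of its output are unrestricted.

**Theorem 1.** *Let $d\ge2$, $0<\varepsilon\le\varepsilon_0$ and $\delta>0$.*

*(i) For every admissible $P$ on $\mathbb R^d$,*
$$\operatorname{osc}^*(P,\varepsilon,\delta)\le C\min\Big\{1,\frac\delta\varepsilon\sqrt{d\log(1/\varepsilon)}\Big\}.$$

*(ii) There is a compactly supported admissible $P_d$, depending only on $d$, such that*
$$\operatorname{osc}^*(P_d,\varepsilon,\delta)\ge c\min\Big\{1,\frac\delta\varepsilon\sqrt{d\log(1/\varepsilon)}\Big\}.$$
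*The same bound holds for an admissible uniform distribution on a bounded open set $D_{d,\varepsilon}$.*

*(iii) If $P$ is uniform on $(-1,1)^d$, then*
$$\operatorname{osc}^*(P,\varepsilon,\delta)\ge c\min\Big\{1,\frac\delta\varepsilon\sqrt d\Big\}.$$

The lower bounds also apply to mean-zero noise, as considered in [3, Corollary 7]. If $\pm(f-g)/2$, with a random sign, is added to the target $(f+g)/2$, then the output moves by at least $\frac12\|Sf-Sg\|_{\mathscr M_1}$ on average.

### 2.2 An optimally stable variational formulation

Let $\rho=c_0\varepsilon$, where $c_0=c_0(\sigma)>0$ is small. Let $\Omega$ be the ball of radius $2/\rho$ about the origin in $\mathbb R^{d+1}$, and set
$$H=(d+1)\log\frac2{\rho^2},\qquad \kappa=\frac{e^{-H}}{|\Omega|},\qquad \Psi(t)=\int_0^t\operatorname{arsinh}\frac r\kappa\,dr,\qquad \alpha=\frac{\varepsilon^2}{48H}.$$
For $u\in W^{1,2}(\Omega)$ define
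$$\mathscr E^{(f)}(u)=\|f-f_u\|^2+\alpha\int_\Omega\Psi(wu)\,d\theta+\beta\|\nabla u\|_{L^2(\Omega)}^2 .$$

**Theorem 2.** *Let $0<\varepsilon\le\varepsilon_0$. There is $\beta_0=\beta_0(\sigma,d,\varepsilon)>0$ such that the following holds for $0<\beta\le\beta_0$ and every admissible $P$.*

*For each $f\in L^2(P)$, the functional $\mathscr E^{(f)}$ has a unique minimizer $u_f$, and $u_f\in C^{2,s}_{\rm loc}(\Omega)$ for all $s\in(0,1)$. If $f\in\mathscr B$, then*
$$\|f-f_{u_f}\|\le\varepsilon,\qquad \|u_f\|_{\mathscr M_1}\le49,$$
*and for every $g\in L^2(P)$,*
$$\|u_f-u_g\|_{\mathscr M_1}\le49t+24t^2,\qquad\text{where }\ t=\frac{\sqrt H}{\varepsilon}\|f-g\| .$$

The same stability can be achieved at finite width by correlated sampling, in the spirit of [13]. A *random rule* is a family $(\mu_f)_{f\in\mathscr B}$ of random measures with finitely many atoms, defined on one probability space and satisfying $\mathbb E\|\mu_f\|_{\mathscr M_1}<\infty$.

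**Corollary 3.** *Let $d\ge2$ and $N\ge\varepsilon_0^{-2}$. For every admissible $P$ there is a random rule of expected width at most $CN$ such that, for all $f,g\in\mathscr B$,*
$$\mathbb E\|f-f_{\mu_f}\|^2\le\frac1N,\qquad \mathbb E\|\mu_f-\mu_g\|_{\mathscr M_1}\le C\min\big\{1,\sqrt{dN\log N}\,\|f-g\|\big\}.$$
*For $P=P_d$, every random rule satisfying the first inequality, whatever its width, has*
$$\sup_{\|f-g\|\le\delta}\mathbb E\|\mu_f-\mu_g\|_{\mathscr M_1}\ge c\min\big\{1,\sqrt{dN\log N}\,\delta\big\}.$$

### 2.3 The cost of a linear equation

The Euler–Lagrange equation of $\mathscr E^{(f)}$ is semilinear, and Theorem 2 controls a norm of $L^1$ type. The next result shows that both features are necessary. Write $\|u\|_{L^p_\omega}^p=\int_\Omega|u|^p\omega$.

**Theorem 4.** *Let $P$ be uniform on $(-1,1)^d$, with $d\ge2$. There is $c_d=c_d(\sigma)>0$ such that (i) and (ii) hold for every $0<\varepsilon\le\varepsilon_0$ and every $\varepsilon$-accurate rule $S$.*

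*(i) If $S$ is the restriction of a bounded linear operator $L^2(P)\to\mathscr M_1$, then this operator has norm at least $c_d\,\varepsilon^{-1-d/3}$.*

*(ii) Let $1<p\le2$ and $q=p/(p-1)$. Let $\Omega$ be any open set and $\omega$ any positive weight with $\gamma=(\int_\Omega w^q\omega^{1-q})^{1/q}<\infty$. If $S$ is $L$-Lipschitz from $\mathscr B$ into $L^p_\omega(\Omega)$, then*
$$\gamma L\ge c_d\,\varepsilon^{-1-2d/(3q)} .$$
*In particular, $\sqrt{c_\omega}\,L\ge c_d\,\varepsilon^{-1-d/3}$ when $p=2$.*

*(iii) Let $\sigma$ be ReLU, let $\Omega=\mathbb R^{d+1}$, and fix a weight as in [3]. If $\alpha$ is small and $0<\beta\le\alpha^{(d+5)/(d+3)}$, then the minimizer of (1) is $\varepsilon$-accurate with $\varepsilon=C_{d,\omega}\,\alpha^{3/(2d+6)}$. Its Lipschitz constant into $L^2_\omega$ is at most*
$$\frac1{2\sqrt\alpha}=C'_{d,\omega}\,\varepsilon^{-1-d/3}.$$

Thus, for ReLU, the formulation (1) is optimal in order among all linear rules and all $L^2_\omega$-stable rules. Parts (ii) and (iii) together show that the best constant in (2) has order exactly $\alpha^{-1/2}$ in this range of parameters.

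## 3 Examples

We now describe the distributions in Theorem 1. Put $k=d-1$ and $x=(y,z)\in\mathbb R\times\mathbb R^k$. Each example has the form $P=U\otimes P'$, where $U$ is uniform on $(-1,1)$ and $P'$ is admissible on $\mathbb R^k$. Such a product is admissible because $y$ is centered.

In each case, $L^2(P')$ has a subspace of large dimension $n$ whose typical element is close to a multiple of a single sine wave. Proposition A.4 turns this property into the lower bound $c\min\{1,\delta\sqrt n/\varepsilon\}$.

**Example 1: The cube.** Let $P'$ be uniform on $(-1,1)^k$. The subspace consists of the linear functions, so $n=k$.

**Example 2: A lacunary distribution.** Let $Q=2000$, let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis, and put
$$z_{ij}=\sqrt k\,Q^{-j}\mathbf e_i,\qquad 1\le i\le k,\quad j\ge2 .$$
For each $J\in\{1,2,4,\dots\}$, divide the mass $1/(2J)$ equally among the $kJ$ points of the block
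$$Z_J=\{z_{ij}:1\le i\le k,\ J<j\le2J\}.$$
This defines a probability measure $P'$ with $\int(v\cdot z)^2dP'\le Q^{-4}|v|^2$. We set $P_d=U\otimes P'$.

At accuracy $\varepsilon$ we use the functions supported on $Z_J$, where $J$ is the largest power of two with
$$2\pi Q^{2J}\le\varepsilon^{-1/3}. \tag{4}$$
For small $\varepsilon$ we have $c\log(1/\varepsilon)\le2J\le\log(1/\varepsilon)$. Hence $n=kJ$ has order $d\log(1/\varepsilon)$.

**Example 3: An open domain.** With $J$ as in (4), let $Z$ be the union of the open balls of radius $\eta$ about the points of $Z_J$. Choose $\eta\le\varepsilon^{1/3}/800$ so small that these balls are disjoint. The uniform distribution $P'$ on $Z$ satisfies $\|v\cdot z\|_{L^2(P')}\le(Q^{-2}+\eta)|v|$, so it is admissible. We set $D_{d,\varepsilon}=(-1,1)\times Z$.

## 4 Conclusion

The estimate (2) can be improved in two steps. For the quadratic functional, the constant improves to $\alpha^{-1/2}$. For ReLU on the cube this equals $\varepsilon^{-1-d/3}$ in order, and no linear rule or weighted $L^2$ norm does better. Passing to an entropic penalty and to weighted total variation lowers the constant to $\varepsilon^{-1}\sqrt{d\log(1/\varepsilon)}$ while preserving convexity and regularity. In the worst case over input distributions, no training rule improves on this. It remains open whether the logarithm is needed on the cube.

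## A Technical appendices

Throughout, $G$ is a standard Gaussian vector in $\mathbb R^n$, and $\hat\psi(t)=\int\psi(r)e^{-itr}dr$. We put $\chi(y)=1+\cos\pi y$ for $|y|\le1$ and $\chi(y)=0$ otherwise. We decrease $\varepsilon_0$ finitely many times without comment.

### A.1 Properties of the activation

**Lemma A.1.** *Let $P$ be admissible.*

*(a) The activation is Lipschitz, and $|\sigma(a)-t\sigma(a/t)|\le Ct$ for $a\in\mathbb R$ and $t\ge1$. Moreover, $\|h_\theta\|\le Cw(\theta)$ and $\|h_\theta-h_\vartheta\|\le C|\theta-\vartheta|$.*

*(b) For $a,b\in\mathbb R$ and $t\ne0$, we have $|\hat\chi(t)|\le Ct^{-2}$ and*
$$\Big|\int\chi(y)\big(\sigma(ay+b)-\sigma(b)\big)e^{ity}dy\Big|\le\frac{C|a|}{t^2}.$$

*(c) There is a bounded Lipschitz function $\psi:\mathbb R\to\mathbb R$, depending only on $\sigma$, such that $\int(1+|r|)|\psi(r)|\,dr<\infty$, $\hat\psi(1)\ne0$ and $\operatorname{supp}\hat\psi\subset\{\frac12\le|t|\le2\}$, and*
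$$\psi(\xi\cdot x+b)\in C(1+|\xi|+|b|)\,\mathscr B\qquad\text{for all }\xi\in\mathbb R^d,\ b\in\mathbb R .$$

*(d) If $T\ge1$ and $|\xi|\le T$, there is $g\in CT^2\mathscr B$ with*
$$|\sin(\xi\cdot x)-g(x)|\le \frac CT+C\,\mathbf 1_{\{|\xi\cdot x|>T\}} .$$

*Proof.* (a) By (3), $\sigma'$ is bounded and has limits at $\pm\infty$, and $\sigma'-\sigma'(\pm\infty)$ is integrable on the corresponding half-line. Hence $\sigma$ differs by a bounded function from a positively homogeneous function of degree one. This gives the first inequality. The other two follow from the Lipschitz property and admissibility.

(b) The function $\chi$ is compactly supported and $C^{1,1}$. The second derivative of $y\mapsto\sigma(ay+b)$ has total mass $|a|\,|\sigma''|(\mathbb R)$. By the product rule, the second derivative of $\chi(y)(\sigma(ay+b)-\sigma(b))$ has mass at most $C|a|$. Integrate by parts twice.

(c) Since $\sigma''$ is a nonzero finite real measure, its Fourier transform is nonzero at some $t_0>0$. Choose a real even Schwartz function $K$ with $\hat K(t_0)=1$ and $\operatorname{supp}\hat K\subset\{t_0/2\le|t|\le2t_0\}$. Put $\psi(r)=(\sigma''*K)(r/t_0)$. The regularity, integrability and spectral properties follow from (3) and the choice of $K$. Since $\sigma''*K=\sigma*K''$,
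$$\psi(\xi\cdot x+b)=\int\sigma\Big(\frac{\xi\cdot x+b}{t_0}-r\Big)K''(r)\,dr .$$
This represents the function by a measure of norm at most $C(1+|\xi|+|b|)$.

(d) We have $\sin r=\int\psi(r-b)\operatorname{Im}\big(e^{ib}/\hat\psi(1)\big)\,db$. Define $g$ by setting $r=\xi\cdot x$ and restricting the integral to $|b|\le2T$. By (c), $g\in CT^2\mathscr B$. The omitted part is always at most $C\|\psi\|_{L^1}$. For $|r|\le T$ it is at most $C\int_{|t|\ge T}|\psi|\le C/T$. ∎

### A.2 Proof of Theorem 1(ii) and (iii)

We first average an arbitrary rule to obtain a linear map from $\mathbb R^n$ to $\mathscr M_1$, and bound the norm of that map from below. We then apply the resulting criterion to the three examples. The following lemma is a form of the little Grothendieck inequality.

**Lemma A.2.** *Let $\Phi_1,\dots,\Phi_n\in L^2(P)$ satisfy*
$$\sum_i\langle h_\theta,\Phi_i\rangle^2\le B^2w(\theta)^2\qquad\text{for all }\theta . \tag{A.1}$$
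*Then, for all $\nu_1,\dots,\nu_n\in\mathscr M_1$,*
$$\sum_i\langle f_{\nu_i},\Phi_i\rangle\le\sqrt{\pi/2}\;B\;\mathbb E\Big\|\sum_iG_i\nu_i\Big\|_{\mathscr M_1}.$$

*Proof.* Put $v_i(\theta)=\langle h_\theta,\Phi_i\rangle$. Every $v\in\mathbb R^n$ satisfies $v=\sqrt{\pi/2}\,|v|\,\mathbb E[G\operatorname{sign}(G\cdot v)]$. By Fubini's theorem,
$$\sum_i\langle f_{\nu_i},\Phi_i\rangle=\sum_i\int v_i\,d\nu_i=\sqrt{\pi/2}\;\mathbb E\int|v|\operatorname{sign}(G\cdot v)\,d\Big(\sum_iG_i\nu_i\Big).$$
Now use $|v|\le Bw$. ∎

**Proposition A.3.** *Let $\Phi_1,\dots,\Phi_n$ be orthonormal and satisfy (A.1), and write $\Phi(g)=\sum_ig_i\Phi_i$. Suppose that $s>0$ satisfies*
$$\big(\mathbb E\operatorname{dist}(s\Phi(G),\mathscr B)^2\big)^{1/2}\le\frac{s\sqrt n}4,\qquad\varepsilon\le\frac{s\sqrt n}4 .$$
*Then every $\varepsilon$-accurate rule $S$ satisfies*
$$\operatorname{osc}(S,\delta)\ge\frac{\sqrt n}{14B}\min\{\delta,s\}.$$

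*Proof.* Since $\mathscr B$ is convex, subdividing segments gives
$$\operatorname{osc}(S,t\delta)\le\lceil t\rceil\operatorname{osc}(S,\delta)\qquad(t,\delta>0). \tag{A.2}$$
It therefore suffices to prove that $A:=\operatorname{osc}(S,s)\ge s\sqrt n/(7B)$. We may assume that $A$ is finite.

Let $\Pi$ be the metric projection of $L^2(P)$ onto $\mathscr B$, which is $1$-Lipschitz. Let $g\mapsto[g]$ be a Borel rounding to a lattice so fine that $|g-[g]|\le\frac18$. Define
$$m(g)=S\big(\Pi(s\Phi([g]))\big).$$
This map is Borel and countably valued, whatever $S$ is. By (A.2),
$$\|m(g)-m(g')\|_{\mathscr M_1}\le\big(|g-g'|+\tfrac54\big)A . \tag{A.3}$$
Hence the Bochner integrals $\nu_i=\mathbb E[G_i\,m(G)]$ exist.

Accuracy gives
$$\|f_{m(g)}-s\Phi(g)\|\le\varepsilon+\frac s8+\operatorname{dist}(s\Phi(g),\mathscr B).$$
At $g=G$, the right-hand side has root mean square at most $\frac58s\sqrt n$. Since $\mathbb E\|\Phi(G)\|^2=n$, the Cauchy–Schwarz inequality yields
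$$\sum_i\langle f_{\nu_i},\Phi_i\rangle=\mathbb E\langle f_{m(G)},\Phi(G)\rangle\ge sn-\tfrac58sn=\tfrac38sn . \tag{A.4}$$

Next, let $a\in\mathbb R^n$ be a unit vector. The standard normal variable $Y=a\cdot G$ is independent of $G-Ya$, so
$$\sum_ia_i\nu_i=\mathbb E\big[Y\big(m(G)-m(G-Ya)\big)\big].$$
By (A.3), this measure has norm at most $A\,\mathbb E[Y^2+\frac54|Y|]\le2A$. Consequently,
$$\mathbb E\Big\|\sum_iG_i\nu_i\Big\|_{\mathscr M_1}\le2A\,\mathbb E|G|\le2A\sqrt n .$$
Lemma A.2 and (A.4) give $\frac38sn\le\sqrt{2\pi}\,BA\sqrt n$. The claim follows because $\frac83\sqrt{2\pi}<7$. ∎

For an admissible $P'$ on $\mathbb R^k$, define the set of frequencies
$$\Xi=\big\{\xi\in\mathbb R^k:\ |\xi|\le\varepsilon^{-1/3},\ \ P'(|\xi\cdot z|>\varepsilon^{-1/3})\le\varepsilon^{2/3}\big\}.$$

**Proposition A.4.** *Let $P=U\otimes P'$ and $\varepsilon\le\varepsilon_0$. Let $\varphi_1,\dots,\varphi_n$ be orthonormal in $L^2(P')$ and vanish outside a set of measure $\tau\ge1/\log(1/\varepsilon)$. Put $X_g=\sqrt{\tau/n}\,\sum_ig_i\varphi_i$. Suppose that a Borel map $\xi:\mathbb R^n\to\Xi$ satisfies*
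$$\mathbb E\big\|X_G-8\sin(\xi(G)\cdot z)\big\|_{L^2(P')}^2\le\frac\tau{64}. \tag{A.5}$$
*Then $\operatorname{osc}^*(P,\varepsilon,\delta)\ge c\min\{1,\delta\sqrt n/\varepsilon\}$.*

*Proof.* For an integer multiple $R$ of $\pi$ with $R\ge\varepsilon^{-1/3}\ge2\pi$, put
$$E_R(y)=\tfrac2{\sqrt3}\chi(y)\cos Ry=\tfrac1{\sqrt3}\big(2\cos Ry+\cos(R+\pi)y+\cos(R-\pi)y\big),\qquad |y|\le1 .$$
This function has mean zero and norm one in $L^2(U)$. The functions $\Phi_i(y,z)=E_R(y)\varphi_i(z)$ are therefore orthonormal.

Since $E_R$ has mean zero, Lemma A.1(b) gives
$$\Big|\int E_R(y)h_\theta(y,z)\,dU(y)\Big|\le\frac{C|\theta|}{R^2}\qquad\text{for every }z .$$
Apply Bessel's inequality on the set of measure $\tau$ that carries the $\varphi_i$. It follows that (A.1) holds with $B=C\sqrt\tau/R^2$.

Let $\xi\in\Xi$. The function $E_R(y)\sin(\xi\cdot z)$ is a combination, with bounded coefficients, of the six waves $\sin(\pm R'y+\xi\cdot z)$ with $R'\in\{R,R\pm\pi\}$. Their frequencies have length at most $3R$. Their phases exceed $3R$ in absolute value with probability at most $\varepsilon^{2/3}$. By Lemma A.1(d) with $T=3R$, there is $C_1=C_1(\sigma)$ such that
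$$\operatorname{dist}\big(8E_R(y)\sin(\xi\cdot z),\,C_1R^2\mathscr B\big)\le C\varepsilon^{1/3}\le\frac{\sqrt\tau}8 . \tag{A.6}$$

Now let $R$ be the largest multiple of $\pi$ with $\sqrt\tau/(C_1R^2)\ge4\varepsilon$. Then $R^2$ is comparable to $\sqrt\tau/\varepsilon$. In particular, $R\ge\varepsilon^{-1/3}$ for $\varepsilon\le\varepsilon_0$, and $B\le C\varepsilon$. Put
$$s=\frac{\sqrt{\tau/n}}{C_1R^2},\qquad\text{so that}\qquad s\Phi(g)=\frac{E_RX_g}{C_1R^2}\quad\text{and}\quad s\sqrt n\ge4\varepsilon .$$
By (A.5) and (A.6), the root mean square distance from $s\Phi(G)$ to $\mathscr B$ is at most $\sqrt\tau/(4C_1R^2)=s\sqrt n/4$. Proposition A.3 gives
$$\operatorname{osc}^*(P,\varepsilon,\delta)\ge\frac{c}{\varepsilon}\min\{\delta\sqrt n,\,4\varepsilon\}.\qquad∎$$

*Proof of Theorem 1(ii).* Consider Example 2, with $J$ as in (4). Take $n=kJ$, $\tau=1/(2J)$, and $\varphi_{ij}=\sqrt{n/\tau}\,\mathbf 1_{\{z_{ij}\}}$ for $z_{ij}\in Z_J$. Then $X_g$ equals $g_{ij}$ at $z_{ij}\in Z_J$ and vanishes elsewhere.

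We encode $g$ in the base-$Q$ digits of one frequency. Let $\bar g_{ij}$ be $g_{ij}$ truncated to $[-8,8]$. Choose $t_{ij}\in[0,1)$, as a Borel function of $g_{ij}$, with $8\sin(2\pi t_{ij})=\bar g_{ij}$. Set
$$a_{ij}=\lfloor Qt_{ij}\rfloor,\qquad \xi_i(g)=\frac{2\pi}{\sqrt k}\sum_{l=J+1}^{2J}a_{il}Q^{l-1}.$$
By (4), $|\xi|\le\varepsilon^{-1/3}$ and $|\xi\cdot z_{ij}|\le Q^{-2}\varepsilon^{-1/3}$ for all $i,j$. Thus $\xi\in\Xi$. The normalized phase is
$$\frac{\xi\cdot z_{ij}}{2\pi}=\sum_{l=J+1}^{2J}a_{il}Q^{l-1-j}.$$
There are three cases.

- If $j\le J$, it is an integer, so the sine vanishes.
- If $J<j\le2J$, its fractional part lies in $[a_{ij}/Q,(a_{ij}+1)/Q)$, as does $t_{ij}$. Hence $|8\sin(\xi\cdot z_{ij})-\bar g_{ij}|\le16\pi/Q$.
- If $j>2J$, it lies in $[0,1/Q)$. Hence $|8\sin(\xi\cdot z_{ij})|\le16\pi/Q$.

The points with $j>J$ have total mass $2\tau$. Also $|g_{ij}-\bar g_{ij}|\le g_{ij}^2/32$ and $\mathbb EG_{ij}^4=3$. Therefore
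$$\Big(\mathbb E\|X_G-8\sin(\xi(G)\cdot z)\|^2_{L^2(P')}\Big)^{1/2}\le\frac{\sqrt{3\tau}}{32}+\frac{16\pi\sqrt{2\tau}}{Q}<\frac{\sqrt\tau}{10}.$$
So (A.5) holds. Since $n\ge c\,d\log(1/\varepsilon)$, Proposition A.4 proves the bound for $P_d$.

For Example 3, take $\tau=1$, let the $\varphi_{ij}$ be the normalized indicators of the balls, and use the same map $\xi$. Within a ball, the phase differs from its value at the center by at most $\eta\varepsilon^{-1/3}\le1/800$. Thus $\xi\in\Xi$ again, and the root mean square error is at most $\frac1{10}+\frac1{100}<\frac18$. Proposition A.4 applies with the same $n$. ∎

*Proof of Theorem 1(iii).* In Example 1, take $n=k$, $\tau=1$ and $\varphi_i=\sqrt3\,z_i$. Let $\xi(g)=\frac18\sqrt{3/n}\,g$ if this vector has length at most one, and let $\xi(g)=0$ otherwise. Chebyshev's inequality gives $\xi(g)\in\Xi$.

In the first case $\xi(g)\cdot z=X_g/8$, so the pointwise error is at most $|X_g|^3/384$. For fixed $z$, the variable $X_G(z)$ is a centered Gaussian of variance at most $3$, so $\mathbb EX_G(z)^6\le405$.

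In the second case the squared error is $V=|g|^2/n$, and $V>64/3$. Hence $V\le(3/64)^3V^4$. By Jensen's inequality, $\mathbb E(|G|^2/n)^4\le105$.

The left-hand side of (A.5) is therefore at most
$$\frac{405}{384^2}+105\Big(\frac3{64}\Big)^3<\frac1{64}.$$
Proposition A.4 applies with $n=d-1\ge d/2$. ∎

### A.3 Proofs of Theorem 2, Theorem 1(i) and Corollary 3

*Proof of Theorem 2.* We may assume that $\rho<1$ and $H\ge3$. Note that $e^H=|\Omega|/|B_\rho|$, where $B_\rho$ is the ball of radius $\rho$ about the origin in $\mathbb R^{d+1}$.

*Existence and regularity.* The convex conjugate of $\Psi$ is $r\mapsto\kappa(\cosh r-1)$. Young's inequality gives $\Psi(t)\ge H|t|-\kappa e^H$, and hence
$$\int_\Omega\Psi(wu)\ge H\|u\|_{\mathscr M_1}-1 . \tag{A.7}$$
By Poincaré's inequality, $\mathscr E^{(f)}$ is coercive on $W^{1,2}(\Omega)$. It is strictly convex and differentiable because $0<\Psi''\le1/\kappa$. It therefore has a unique minimizer $u=u_f$, which satisfies
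$$2\langle f_u-f,f_v\rangle+\alpha\int_\Omega\Psi'(wu)\,wv+2\beta\int_\Omega\nabla u\cdot\nabla v=0\qquad\text{for all } v\in W^{1,2}(\Omega). \tag{A.8}$$
In the sense of distributions,
$$2\beta\Delta u=\alpha w\operatorname{arsinh}(wu/\kappa)+2\langle f_u-f,h_\theta\rangle .$$
The last term is Lipschitz in $\theta$ by Lemma A.1(a). So the right-hand side belongs to $W^{1,r}_{\rm loc}$ whenever $u$ does, and interior regularity for the Laplacian then gives $u\in W^{3,r}_{\rm loc}$, for $2\le r<\infty$. Starting from $r=2$ and iterating the Sobolev embedding, we reach every finite $r$. Thus $u\in C^{2,s}_{\rm loc}$ for all $s<1$.

*Accuracy.* Let $f\in\mathscr B$. Choose $m$ with $\|m\|_{\mathscr M_1}\le1$ and $\|f-f_m\|\le\rho$. For $|\theta|>1/\rho$, replace the neuron $h_\theta$ by $t\,h_{\theta/t}$, where $t=\rho|\theta|$. By Lemma A.1(a), this changes the neuron by at most $C\rho\,w(\theta)$. Moreover, $t\,w(\theta/t)\le2w(\theta)$. We obtain a measure $m'$ supported in $\{|\theta|\le1/\rho\}$ with
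$$\|m'\|_{\mathscr M_1}\le2,\qquad\|f-f_{m'}\|\le C\rho .$$

Fix $\zeta\in C_c^\infty(B_\rho)$ with $\int\zeta=1$ and $0\le\zeta\le2/|B_\rho|$. The density $v=\zeta*m'$ is supported in $\Omega$ and satisfies
$$\|f-f_v\|\le C\rho,\quad\|wv\|_{L^1}\le4,\quad\|wv\|_{L^\infty}\le\frac8{|B_\rho|}=8\kappa e^{2H},\quad\|\nabla v\|_{L^2}\le2\|\nabla\zeta\|_{L^2}.$$
Since $\operatorname{arsinh}(8e^{2H})\le2H+3\le3H$, we get $\int\Psi(wv)\le12H$. Choose $c_0$ so that $C\rho\le\varepsilon/2$, and put $\beta_0=\varepsilon^2/(16\|\nabla\zeta\|_{L^2}^2)$. Each of the three terms of $\mathscr E^{(f)}(v)$ is then at most $\varepsilon^2/4$.

It follows that $\mathscr E^{(f)}(u_f)\le\varepsilon^2$. This gives $\|f-f_{u_f}\|\le\varepsilon$ and $\int\Psi(wu_f)\le48H$. By (A.7), $\|u_f\|_{\mathscr M_1}\le49$.

*Stability.* Put $v=u_f-u_g$, $a=wu_f$, $b=wu_g$ and $X=\|a-b\|_{L^1}$. Subtracting the two equations (A.8) and dropping the nonnegative gradient term gives
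$$\alpha\int_\Omega(\Psi'(a)-\Psi'(b))(a-b)\le2\langle f-g,f_v\rangle-2\|f_v\|^2\le\tfrac12\|f-g\|^2 .$$
For $r$ between $a$ and $b$, we have $\Psi''(r)=(\kappa^2+r^2)^{-1/2}\ge(\kappa+|a|+|b|)^{-1}$. By the Cauchy–Schwarz inequality,
$$X^2\le\int_\Omega(\kappa+|a|+|b|)\ \int_\Omega\frac{(a-b)^2}{\kappa+|a|+|b|}\le(99+X)\,\frac{\|f-g\|^2}{2\alpha}=24t^2(99+X).$$
Here we used $\kappa|\Omega|\le1$, $\|a\|_{L^1}\le49$ and $\|b\|_{L^1}\le49+X$. Since $24\cdot99<49^2$, solving the quadratic inequality gives $X\le49t+24t^2$. ∎

*Proof of Theorem 1(i).* For $f,g\in\mathscr B$, Theorem 2 gives
$$\|u_f-u_g\|_{\mathscr M_1}\le\min\{98,\,49t+24t^2\}\le98\min\{1,t\}.$$
It remains to note that $H\le Cd\log(1/\varepsilon)$. ∎

*Proof of Corollary 3.* Apply Theorem 2 with $\varepsilon^2=1/(2N)$. Take one Poisson process of unit intensity on $\Omega\times\mathbb R$, and let $M>0$. Let $A_f$ be the set of pairs $(\theta,r)$ with $r$ strictly between $0$ and $Mw(\theta)u_f(\theta)$. Summing over the points of the process in $A_f$, define
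$$\mu_f=\sum_{(\theta,r)}\frac{\operatorname{sign}r}{Mw(\theta)}\,\delta_\theta .$$
The expected number of atoms is $|A_f|\le49M$, and $\mathbb E\mu_f=u_f\,d\theta$. The variance formula for Poisson sums and Lemma A.1(a) give
$$\mathbb E\|f-f_{\mu_f}\|^2\le\varepsilon^2+\frac{C|A_f|}{M^2}\le\frac1N$$
when $M$ is a large enough constant multiple of $N$. Moreover,
$$\mathbb E\|\mu_f-\mu_g\|_{\mathscr M_1}\le\frac{|A_f\,\triangle\,A_g|}M=\|u_f-u_g\|_{\mathscr M_1}.$$
This proves the upper bound.

Conversely, if a random rule satisfies the first inequality of the corollary, then $Sf=\mathbb E\mu_f$ is $N^{-1/2}$-accurate by Jensen's inequality. Since $\|Sf-Sg\|_{\mathscr M_1}\le\mathbb E\|\mu_f-\mu_g\|_{\mathscr M_1}$, Theorem 1(ii) gives the lower bound. ∎

### A.4 Proof of Theorem 4

The lower bounds use a random thin ridge. An accurate rule must reproduce it, although every fixed neuron has small correlation with it on average.

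Let $P=U\otimes P'$ be uniform on the cube. Let $\lambda=(\xi,b)$ be uniform on
$$\Lambda=\{\xi\in\mathbb R^k:|\xi|\le R\}\times[-4R,4R].$$
With $\psi$ from Lemma A.1(c), put
$$\psi_\lambda(y,z)=\psi(Ry+\xi\cdot z+b),\qquad F_\lambda=\frac{\psi_\lambda}{C_2R},\qquad\phi_\lambda=\chi(y)\psi_\lambda .$$
Here $C_2=C_2(\sigma)$ is chosen so that $F_\lambda\in\mathscr B$ whenever $R\ge1$.

**Lemma A.5.** *For $R\ge R_0(\sigma)$,*
$$\|F_\lambda\|\le CR^{-3/2},\qquad\|\phi_\lambda\|\le CR^{-1/2},\qquad\mathbb E\langle F_\lambda,\phi_\lambda\rangle\ge cR^{-2}.$$
*For every $\theta$, with a constant $C_d$ depending on $d$ and $\sigma$,*
$$|\langle h_\theta,\phi_\lambda\rangle|\le Cw(\theta)R^{-2},\qquad\mathbb E\langle h_\theta,\phi_\lambda\rangle^2\le C_d\,w(\theta)^2R^{-4-d}.$$

*Proof.* The first two bounds follow by integrating in $y$. For the third, fix $\xi$. By Chebyshev's inequality, $|\xi\cdot z|\le2R$ with probability at least $3/4$. For such $z$ and every $|y|\le1$, the average of $\psi_\lambda^2$ over $b$ is at least $(8R)^{-1}\int_{-R}^R\psi^2\ge c/R$. Since $\chi\ge0$ and $\int\chi\,dU=1$, the third bound follows.

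For $\frac12\le|t|\le2$, put
$$V_t(z)=\int\chi(y)h_\theta(y,z)e^{itRy}\,dU(y).$$
By Lemma A.1(a) and (b), $\|V_t\|_{L^2(P')}\le Cw(\theta)R^{-2}$. Fourier inversion gives
$$\langle h_\theta,\phi_\lambda\rangle=\frac1{2\pi}\int\hat\psi(t)\,e^{itb}\Big(\int V_t(z)e^{it\xi\cdot z}dP'(z)\Big)dt ,$$
which implies the pointwise bound. Plancherel's theorem, first in $b$ and then in $\xi$, gives
$$\int_{\mathbb R^k}\int_{\mathbb R}\langle h_\theta,\phi_\lambda\rangle^2\,db\,d\xi=\frac1{2\pi}\int|\hat\psi(t)|^2\Big(\frac\pi{|t|}\Big)^k\|V_t\|_{L^2(P')}^2\,dt\le C_d\,w(\theta)^2R^{-4}.$$
Finally, divide by $|\Lambda|$, which is a dimensional constant times $R^d$. ∎

*Proof of Theorem 4(i) and (ii).* Put $m_\lambda=SF_\lambda-S0$, so that $\|f_{m_\lambda}-F_\lambda\|\le2\varepsilon$. Take $R=c_1\varepsilon^{-2/3}$ with $c_1=c_1(\sigma)$ small. Lemma A.5 gives
$$I:=\mathbb E\langle f_{m_\lambda},\phi_\lambda\rangle\ge cR^{-2}-C\varepsilon R^{-1/2}\ge\tfrac c2R^{-2}. \tag{A.9}$$
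The expectation exists because, in both cases, the integrand is continuous on the compact set $\Lambda$.

(i) Let $L$ be the operator norm. Partition $\Lambda$ into finitely many sets $\Lambda_i$ of probabilities $\pi_i>0$, choose $\lambda_i\in\Lambda_i$, and put
$$\nu_i=\sqrt{\pi_i}\,SF_{\lambda_i},\qquad\Phi_i=\pi_i^{-1/2}\,\mathbb E[\mathbf 1_{\Lambda_i}\phi_\lambda].$$
By the Cauchy–Schwarz inequality and Lemma A.5, (A.1) holds with $B=C_dR^{-2-d/2}$. By linearity,
$$\mathbb E\Big\|\sum_iG_i\nu_i\Big\|_{\mathscr M_1}\le L\Big(\sum_i\pi_i\|F_{\lambda_i}\|^2\Big)^{1/2}\le CLR^{-3/2}.$$
As the mesh of the partition tends to zero, $\sum_i\langle f_{\nu_i},\Phi_i\rangle$ tends to $I$. Lemma A.2 therefore gives $I\le C_dLR^{-7/2-d/2}$. Together with (A.9), this shows that $L$ is at least a constant times $R^{(d+3)/2}$, which has order $\varepsilon^{-1-d/3}$.

(ii) Now $m_\lambda$ has a density of $L^p_\omega$ norm at most $CLR^{-3/2}$. Since $q\ge2$, the last two bounds of Lemma A.5 give
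$$\big(\mathbb E|\langle h_\theta,\phi_\lambda\rangle|^q\big)^{1/q}\le C_d\,w(\theta)R^{-2-d/q}.$$
By the inequalities of Hölder and Jensen,
$$I\le CLR^{-3/2}\Big(\int_\Omega\mathbb E|\langle h_\theta,\phi_\lambda\rangle|^q\,\omega^{1-q}\,d\theta\Big)^{1/q}\le C_d\,\gamma L\,R^{-7/2-d/q}.$$
Together with (A.9), this shows that $\gamma L$ is at least a constant times $R^{3/2+d/q}$, which has order $\varepsilon^{-1-2d/(3q)}$. For $p=2$ we have $\gamma\le\sqrt{c_\omega}$. ∎

*Proof of Theorem 4(iii).* Constants may now depend on $d$ and $\omega$. Testing the Euler–Lagrange equation of (1) with $u=u_f^*$ gives
$$\alpha\|u\|_{L^2_\omega}^2+\beta\|\nabla u\|_{L^2}^2=\langle f,f_u\rangle-\|f_u\|^2\le\tfrac14\|f\|^2 .$$
Since $f\mapsto u_f^*$ is linear, its Lipschitz constant is at most $1/(2\sqrt\alpha)$.

For the accuracy, put $r=\alpha^{1/(d+3)}$, so that $\beta\le r^{d+5}$. Let $\zeta_r=r^{-d-1}\zeta(\cdot/r)$, where $\zeta$ is a fixed smooth even probability density supported in the unit ball of $\mathbb R^{d+1}$. For a unit vector $\vartheta$, define
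$$v(\theta)=\int_1^2\zeta_r(\theta-t\vartheta)\,\frac{dt}t .$$
This density is supported in a tube of volume at most $Cr^d$ inside $\{|\theta|\le3\}$. It satisfies $|v|\le Cr^{-d}$ and $|\nabla v|\le Cr^{-d-1}$. Hence
$$\alpha\|v\|_{L^2_\omega}^2+\beta\|\nabla v\|_{L^2}^2\le C(\alpha r^{-d}+\beta r^{-d-2})\le Cr^3 .$$

By homogeneity of ReLU, $|f_v-h_\vartheta|\le Cr$ on the cube. Since $\zeta$ is even and ReLU is linear on each half-line, $f_v=h_\vartheta$ outside the slab $\{|\vartheta_0+\vartheta'\cdot x|\le r\sqrt{d+1}\}$. If $r$ is small and the slab meets the cube, then $|\vartheta'|\ge c$, so the slab has probability at most $Cr$. Therefore $\|f_v-h_\vartheta\|^2\le Cr^3$.

We have shown that $\min\mathscr F^{(f)}_{\alpha,\beta}\le Cr^3$ for $f=\pm h_\vartheta$ with $|\vartheta|=1$. This minimum is a convex and continuous function of $f$. By homogeneity, $\mathscr B$ lies in the closed convex hull of these neurons, so the same bound holds on $\mathscr B$. Thus
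$$\|f-f_{u_f^*}\|\le Cr^{3/2}=C\alpha^{3/(2d+6)}\qquad\text{for all }f\in\mathscr B .\qquad∎$$
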